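# Accuracy thresholds for the Ising perceptron and the parity machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network with $n$ binary weights and $m=\alpha n$ examples, a counting argument bounds the largest difference between error frequency and error probability by $\sqrt{\ln 2/(2\alpha)}\simeq0.589/\sqrt\alpha$ as $n\to\infty$. We examine how far this threshold can be lowered. For the Ising perceptron with standard Gaussian or uniform binary inputs, and any target, we prove that the true threshold is $\kappa/\sqrt\alpha+O(\alpha^{-2/3})$ for large $\alpha$, with an explicit constant $\kappa\simeq0.528$. For the parity machine with three hidden units and standard Gaussian inputs, the counting constant is attained as $\alpha\to\infty$. For the Ising perceptron no input distribution attains it: the bound can be multiplied by a universal factor smaller than one.

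## 1. Introduction

Bounds of the Vapnik–Chervonenkis (VC) type use a single property of a hypothesis class, the number of classifications it can produce. This makes them independent of the target and of the distribution of the examples, but it leaves open how much is lost for a particular architecture. The question is cleanest for networks with binary weights, where the count is known. Parrondo and Van den Broeck [1] obtained the accuracy threshold $\sqrt{\ln2/(2\alpha)}$ for such networks, with the Ising perceptron as their example. Later refinements of the VC inequality [2, 3] also depend only on a count, so they cannot distinguish a perceptron from a random list of $2^n$ functions.

Statistical mechanics can make this distinction, for special input distributions. The largest deviation between frequencies and probabilities was studied with the non-rigorous replica method by Engel and Van den Broeck [4] and, for Ising couplings, by Engel and Fink [5]. Rigorous work has concentrated on the storage problem. The capacity predicted by Krauth and Mézard [6] has been established [7–9], and a recent preprint [10] gives a variational formula for the free energy with Gaussian patterns. We know of no earlier rigorous evaluation of the constant in the accuracy threshold, and of no improvement of this constant that holds for every input distribution.

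We supply both here. Section 2 recalls the counting bound and relates the threshold to the ground state of a Gaussian model. In section 3 we solve this model for the Ising perceptron and for a parity machine, which limits any improvement of the result in [1]. In section 4 we show that some improvement is always possible for the Ising perceptron. Section 5 describes what remains open. The proofs are in the appendices.

## 2. Review of the counting bound

Let $\Im$ be a class of at most $2^n$ functions with values $\pm1$. Examples $\xi$ are drawn independently from a distribution $\mu$ and labelled by a target $\bar f$, which need not belong to $\Im$ and may be noisy. We write $e_f$ for the probability that $f$ and $\bar f$ disagree, and $\nu_f^m$ for the frequency of disagreement on $m$ examples. Angular brackets denote averages. The quantity of interest is

$$D=\max_{f\in\Im}|\nu_f^m-e_f|. \tag{1}$$

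We let $n\to\infty$ with $m/n\to\alpha$, and allow $\mu$ and $\bar f$ to vary with $n$. One example changes $D$ by at most $1/m$, so the variance of $D$ vanishes in this limit. The accuracy threshold $\epsilon_{\rm th}(\alpha)$ is the limiting value of $\langle D\rangle$. Every statement about it below applies to both the upper and the lower limit.

Adding up the Hoeffding inequalities for the members of $\Im$ gives $\mathrm{Prob}[D>\epsilon]\le2^{n+1}\mathrm e^{-2m\epsilon^2}$. This yields the result of [1, section 2],

$$\epsilon_{\rm th}(\alpha)\le\frac{\kappa_0}{\sqrt\alpha},\qquad\kappa_0=\sqrt{\frac{\ln2}{2}}=0.5887\ldots \tag{2}$$

To assess the constant $\kappa_0$, let $G$ be the centred linear Gaussian process on $L^2(\mu)$ with $\langle G(f)G(g)\rangle=\int fg\,\mathrm d\mu$, and put

$$W_n=n^{-1/2}\Big\langle\max_{f\in\Im}G(f)\Big\rangle. \tag{3}$$

For $\alpha=m/n\ge1$ one has, with a universal constant $C$,

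$$\Big|\langle D\rangle-\frac{W_n}{2\sqrt\alpha}\Big|\le C\big(\alpha^{-2/3}+m^{-1/2}\big). \tag{4}$$

Reductions of this kind are familiar from dilute spin glasses [11], and a short proof is given in appendix A. Note that $W_n$ does not involve the target. The bound (2) corresponds to $W_n\to\sqrt{2\ln2}$, the value for $2^n$ independent energies.

## 3. Exact thresholds for isotropic inputs

The Ising perceptron is the class

$$f_J(\xi)=\mathrm{sgn}(J\cdot\xi),\qquad J\in\{-1,+1\}^n,\quad\xi\in\mathbb R^n, \tag{5}$$

with $\mathrm{sgn}\,0=+1$. For a standard normal variable $z$, define

$$q(r)=\langle\tanh^2(\sqrt r\,z)\rangle,\qquad\Lambda(r)=\langle\ln2\cosh(\sqrt r\,z)\rangle. \tag{6}$$

The equation

$$2\Lambda(r)=r\Big[1-q+\sqrt{1-q^2}\,\arccos q\Big],\qquad q=q(r), \tag{7}$$

has a solution with $1.8<r<2$. For any such solution, set

$$\kappa=\Big(\frac{r\sqrt{1-q^2}}{2\pi}\Big)^{1/2}\arccos q. \tag{8}$$

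Numerically, $r\simeq1.907$, $q\simeq0.512$ and $\kappa\simeq0.528$.

**Theorem 1.** *For the Ising perceptron with inputs that are standard Gaussian, or uniform on $\{-1,+1\}^n$, one has $W_n\to2\kappa$. Consequently, for every target and $\alpha\ge1$,*

$$\epsilon_{\rm th}(\alpha)=\frac{\kappa}{\sqrt\alpha}+O(\alpha^{-2/3}). \tag{9}$$

Thus no argument can lower the constant in (2) for the Ising perceptron by more than about 10.3%, and for these inputs the full reduction is achieved.

Equation (7) says that the replica-symmetric entropy vanishes, which is the prescription of Krauth and Mézard [6]. The theorem shows that this prescription gives the exact leading term at large $\alpha$. The proof, in appendix B, excludes any correction from further replica symmetry breaking by means of one explicit martingale.

The bound (2) is stated in [1] for all networks with $n$ binary weights. In that generality its constant cannot be lowered at all, and a small network shows this. Let $n$ be a multiple of three, and divide $J$ and $\xi$ into three blocks of equal length. The parity machine with three hidden units is

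$$f_J(\xi)=\prod_{k=1}^3\mathrm{sgn}(J^k\cdot\xi^k). \tag{10}$$

**Theorem 2.** *For the class (10) with standard Gaussian inputs, $W_n\to\sqrt{2\ln2}$. Consequently, for every target and $\alpha\ge1$,*

$$\epsilon_{\rm th}(\alpha)=\frac{\kappa_0}{\sqrt\alpha}+O(\alpha^{-2/3}). \tag{11}$$

The proof is a second moment calculation (appendix C). Replica calculations had indicated that parity machines can reach the related information-theoretic limits for storage and compression [12, 13].

## 4. The Ising perceptron with arbitrary inputs

Since (2) is distribution-free, one may ask whether less regular inputs make the perceptron behave like the parity machine. They do not.

**Theorem 3.** *There is a universal constant $\delta>0$ such that, for the Ising perceptron with any input distributions on $\mathbb R^n$, any targets and any $\alpha>0$,*

$$\epsilon_{\rm th}(\alpha)\le(1-\delta)\sqrt{\frac{\ln2}{2\alpha}}. \tag{12}$$

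*If the input distributions are invariant under a change of sign of each coordinate separately, then for $\alpha\ge1$*

$$\epsilon_{\rm th}(\alpha)\le\frac{0.555}{\sqrt\alpha}+O(\alpha^{-2/3}). \tag{13}$$

The reason is that a threshold function is correlated with a linear function. Part of every fluctuation is then carried by only $n$ random variables, which all $2^n$ perceptrons have to share. Under sign symmetry this leads directly to (13).

For a general distribution there is an obstacle. The inputs may have large components that cancel in $J\cdot\xi$ for a set of $2^{n-o(n)}$ weight vectors. Such a set can be negligible in an average over $J$, yet it is large enough to saturate (2). We therefore measure each input by its distance from the span of other random inputs. On this scale, the cancellation can affect nearly all inputs only for an exponentially small fraction of the weight vectors. The details are in appendix D.

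## 5. Discussion

For networks with binary weights in general, the constant $\kappa_0$ of [1] is optimal. For the Ising perceptron it is not: the best distribution-free constant is strictly below $\kappa_0$ and at least $\kappa\simeq0.528$. Among sign-symmetric distributions it lies between $\kappa$ and $0.555$.

We have not determined either of these two worst-case constants. The $\delta$ given by our proof is very small and we have not evaluated it. Note also that (9) and (11) are informative only for large $\alpha$, with the limit $n\to\infty$ taken first.

Theorem 1 also applies to the storage problem. With Gaussian patterns and independent unbiased labels, every $e_f$ equals $1/2$, and reversing $J$ turns $\nu_f^m$ into $1-\nu_f^m$. Far above capacity, the smallest fraction of misclassified patterns is therefore $1/2-\kappa/\sqrt\alpha+O(\alpha^{-2/3})$.

## Appendix A

We prove (4) by Lindeberg's method in the form used in [14]. Index coordinates by $a=(f,\pm)$, and associate with the $i$th example the vector

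$$v^i_a=\pm m^{-1/2}\big[f(\xi_i)\bar f(\xi_i)-\langle f\bar f\rangle\big].$$

Then $2\sqrt m\,D=\max_a\sum_iv_a^i$. The function $F(x)=\lambda^{-1}\ln\sum_a\mathrm e^{\lambda x_a}$ exceeds $\max_ax_a$ by at most $(n+1)\ln2/\lambda$.

Replace the $v^i$, one at a time, by independent centred Gaussian vectors with the same covariance. At each step let $x$ be the sum of the other vectors, and expand $F(x+tv)$ in $t$. The terms of order at most two have the same mean before and after the replacement.

The third derivative is $\lambda^2$ times a third central moment of $v_a$. Let $[\,\cdot\,]$ denote the average over $a$ with weights proportional to $\mathrm e^{\lambda x_a}$. By Jensen's inequality, the modulus of the third derivative is at most

$$8\lambda^2\frac{[\,|v|^3\mathrm e^{t\lambda v}]}{[\mathrm e^{t\lambda v}]}\le8\lambda^2\,[\,|v|^3\mathrm e^{t\lambda v}]\,[\mathrm e^{-t\lambda v}].$$

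Here $v$ is independent of $x$, and $\sqrt m\,v_a$ is either bounded by 2 or Gaussian with variance at most 1. For $\lambda\le\sqrt m$ and $0\le t\le1$, the mean of the right-hand side is thus $O(\lambda^2m^{-3/2})$. The mean maximum changes in total by $O(\lambda^2/\sqrt m+n/\lambda)$. This is $O(\sqrt n\,\alpha^{-1/6})$ for $\lambda=\sqrt n\,\alpha^{1/6}$.

The resulting Gaussian process has covariance $\langle fg\rangle-\langle f\bar f\rangle\langle g\bar f\rangle$. Adding $z\langle f\bar f\rangle$, with $z$ an independent standard normal variable, turns it into $G$ and changes the mean maximum by at most 1. Finally, $\max G$ and $\max(-G)$ have the same mean and variances at most 1, so $\langle\max|G|\rangle=\langle\max G\rangle+O(1)$. Division by $2\sqrt m$ gives (4).

## Appendix B

For Gaussian inputs,

$$\langle f_Jf_{J'}\rangle=c(J\cdot J'/n),\qquad c(s)=\frac2\pi\arcsin s. \tag{14}$$

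For binary inputs, (14) holds with an error that vanishes uniformly in $J$ and $J'$. This follows from the central limit theorem along any sequence of pairs whose overlap converges. If two covariances differ by at most $\gamma$, the mean maxima of $2^n$ centred Gaussian variables differ by $O(\sqrt{\gamma n})$ [15]. It is therefore enough to treat (14).

### B.1. The parameters

The numerical input to the proof consists of four one-dimensional integrals, for which an accuracy of $10^{-3}$ suffices. The trapezoidal rule with step $1/2$ in the variable $\sqrt r\,z$ gives the following values.

| $r$ | $q(r)$ | $\Lambda(r)$ | left minus right side of (7) |
|---|---|---|---|
| 1.8 | 0.5012 | 1.2865 | $+0.046$ |
| 2 | 0.5200 | 1.3354 | $-0.039$ |

Since $q(r)$ increases with $r$, equation (7) has a solution with

$$1.8<r<2,\qquad0.5<q<0.53. \tag{15}$$

Fix such a solution and put

$$b=r\sqrt{1-q^2},\qquad\beta=\sqrt{\pi b/2},\qquad\chi(s)=\beta^2c(s)=b\arcsin s.$$

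Then $\chi'(q)=r$ and $2\kappa\beta=b\arccos q$. The inverse of $t=\chi'(s)$ is $s(t)=\sqrt{1-b^2/t^2}$ for $t\ge b$. With $L(t)=1-s(t)$, integration by parts gives

$$\int_r^\infty L\,\mathrm dt=\int_q^1(1-s)\chi''(s)\,\mathrm ds=2\kappa\beta-r(1-q). \tag{16}$$

### B.2. A martingale

Let $B_t$ be a standard Brownian motion. For $t\ge r$, let $X_t$ solve $\mathrm dX=\tanh X\,\mathrm dt+\mathrm dB$ with $X_r=B_r$. Define

$$M_t=\begin{cases}\langle\tanh B_r\mid B_t\rangle&t\le r\\ \tanh X_t&t\ge r,\end{cases}\qquad A(t)=1-\langle M_t^2\rangle.$$

For $t\ge r$, Itô's formula gives $\mathrm dM=(1-M^2)\,\mathrm dB$. Hence $M$ is a martingale on $[0,\infty)$ with values in $(-1,1)$.

We first show that

$$\tfrac12\le-(\ln A)'(t)\le0.76\qquad\text{for }t>r. \tag{17}$$

By Girsanov's theorem, the drift amounts to weighting the Brownian path by $\mathrm e^{-(t-r)/2}\cosh B_t/\cosh B_r$. Therefore

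$$A(t)=\mathrm e^{-(t-r)/2}\langle\operatorname{sech}B_r\operatorname{sech}B_t\rangle=\int\rho(k)\,\mathrm e^{-(1+k^2)(t-r)/2}\,\mathrm dk,$$

where $\rho(k)=\frac12\operatorname{sech}(\pi k/2)\langle\mathrm e^{\mathrm ikB_r}\operatorname{sech}B_r\rangle$. The function $\rho$ is positive, because sech and the Gaussian density both have positive Fourier transforms. This proves the left inequality in (17). It also shows that $\ln A$ is convex on $[r,\infty)$, so $-(\ln A)'$ is largest at $t=r$.

To bound that value, note that $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$. Gaussian integration by parts gives

$$\langle(\operatorname{sech}^2)''(B_r)\rangle=\langle(B_r^2/r^2-1/r)\operatorname{sech}^2B_r\rangle\ge-\langle\operatorname{sech}^2B_r\rangle/r.$$

It follows that

$$-(\ln A)'(r)=\frac{\langle\operatorname{sech}^4B_r\rangle}{\langle\operatorname{sech}^2B_r\rangle}\le\frac23+\frac1{6r}<0.76, \tag{18}$$

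which completes (17).

Let $\eta(x)$ be the entropy of a spin with mean $x$. Since $\eta''=-1/(1-x^2)$, one has $\mathrm d\langle\eta(M_t)\rangle/\mathrm dt=-A(t)/2$ for $t>r$. Moreover $\langle\eta(M_t)\rangle\to0$, because $A(t)\to0$. Using $\eta(\tanh x)=\ln2\cosh x-x\tanh x$ and $\langle B_r\tanh B_r\rangle=r(1-q)$, and then (7), we find

$$\int_r^\infty A\,\mathrm dt=2\Lambda(r)-2r(1-q)=2\kappa\beta-r(1-q). \tag{19}$$

Consequently

$$\langle M_TB_T\rangle=r(1-q)+\int_r^TA\,\mathrm dt\longrightarrow2\kappa\beta\qquad(T\to\infty). \tag{20}$$

### B.3. The main inequality

We claim that

$$\int_{t_0}^\infty(L-A)\,\mathrm dt\ge0\qquad\text{for every }t_0\ge b. \tag{21}$$

Equality holds at $t_0=r$ by (16) and (19). Note also that $A(r)=L(r)=1-q$.

Consider first $t\le r$. By the Hermite expansion of $\tanh B_r$, the function $\langle M_t^2\rangle$ is a power series in $t$ with non-negative coefficients. Since $\chi'$ is convex, $s\mapsto\langle M^2_{\chi'(s)}\rangle$ is convex on $[0,q]$. At $s=q$ its value is $q$, and by (15) and (18) its slope is

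$$\langle\operatorname{sech}^4B_r\rangle\frac{rq}{1-q^2}\le\frac{0.76\,rq}{1+q}<1.$$

It therefore lies above the diagonal on $[0,q]$. This means that $L\ge A$ on $[b,r]$, which proves (21) for $t_0\le r$.

Now let $t\ge r$. The function $-(\ln L)'=(1+1/s(t))/t$ is decreasing. Put $t_1=4.2$. By (15), $b^2<3$, so $s(t_1)>0.911$ and $-(\ln L)'(t_1)<1/2$. In view of (17), the ratio $A/L$ decreases on $[t_1,\infty)$.

On $[r,t_1]$ we use

$$\frac{L(t_1)}{L(r)}=\frac{r^2}{t_1^2}\,\frac{1+q}{1+s(t_1)}<0.0454\,r^2<\mathrm e^{-0.76(t_1-r)}.$$

The last step holds because $r^2\mathrm e^{0.76(t_1-r)}$ increases for $r\le2$ and is below $21.3$ at $r=2$. The convexity of $\ln L$, together with (17), now gives

$$L(t)\le L(r)\,\mathrm e^{-0.76(t-r)}\le A(t)\qquad(r\le t\le t_1).$$

Thus $L-A$ changes sign only once on $[r,\infty)$, from negative to positive. Its integral over this interval is zero, so (21) follows.

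### B.4. The ground state

We use the Parisi formula [16], in the version that allows odd powers [17]. Let $\psi$ be a polynomial with non-negative coefficients and $\psi(0)=0$. Let $H$ be a centred Gaussian process on the cube with covariance $n\psi(J\cdot J'/n)$. Then

$$\lim_{n\to\infty}\frac1n\Big\langle\ln\sum_J\mathrm e^{H(J)}\Big\rangle=\inf_\zeta\Big\{\big\langle\Phi(0,\sqrt{\psi'(0)}\,z)\big\rangle-\frac12\int_0^1s\,\psi''\zeta\,\mathrm ds\Big\}. \tag{22}$$

The infimum is over non-decreasing step functions $\zeta:[0,1]\to[0,1]$, and $\Phi$ solves

$$\Phi_s=-\tfrac12\psi''(\Phi_{xx}+\zeta\Phi_x^2),\qquad\Phi(1,x)=\ln2\cosh x.$$

Let $c_k$ be the Taylor polynomial of $c$ of degree $k\ge3$, whose coefficients are non-negative. Put $\chi_k=\beta^2c_k$, and let $W_{n,k}$ be the analogue of (3) for the covariance $c_k$. The omitted terms form an independent Gaussian process of variance $1-c_k(1)$, so

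$$0\le W_n-W_{n,k}\le\sqrt{2\ln2\,(1-c_k(1))}. \tag{23}$$

For $\psi=a^2\chi_k$ with $a>0$, the expression under the limit in (22) lies between $a\beta W_{n,k}$ and $a\beta W_{n,k}+\ln2$.

For the upper bound, take $a=1$ and let $\zeta$ be the indicator of $[q,1]$. By (16) and (7),

$$\beta\limsup_nW_{n,k}\le\Lambda(\chi_k'(q))+\frac12\int_q^1(1-s)\chi_k''\,\mathrm ds\le\Lambda(r)+\frac12\int_r^\infty L\,\mathrm dt=2\kappa\beta.$$

With (23), this gives $\limsup W_n\le2\kappa$.

For the lower bound we test (22) against $M$. This device comes from the control representation of Auffinger and Chen [18] and its martingale dual due to Mourrat [19]. Fix $a$ and $\zeta$. Use $t=\chi_k'(s)$ as the time variable, put $T=\chi_k'(1)$, and set $\zeta=0$ for $0\le t<\chi_k'(0)$. In this variable

$$\Phi_t=-\tfrac12a^2(\Phi_{xx}+\zeta\Phi_x^2)\qquad(0\le t\le T),$$

and the first term in (22) is $\Phi(0,0)$.

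Along the process $Y_t=aB_t+a^2\int_0^t\zeta M\,\mathrm dt'$, the drift of $\Phi(t,Y_t)$ is

$$a^2\zeta\big(M\Phi_x-\tfrac12\Phi_x^2\big)\le\tfrac12a^2\zeta M^2.$$

The stochastic term has mean zero, since $|\Phi_x|\le1$. Using $\ln2\cosh Y_T\ge M_TY_T$ and $\langle M_TM_t\rangle=\langle M_t^2\rangle$, we obtain

$$\Phi(0,0)\ge a\langle M_TB_T\rangle+\frac{a^2}2\int_0^T\zeta\,(1-A)\,\mathrm dt.$$

As a function of $s$, $\zeta$ is a non-negative combination of indicators of intervals $[u,1]$, with total weight at most one. The braces in (22) are therefore bounded below, for every $\zeta$, by

$$a\langle M_TB_T\rangle+\frac{a^2}2\min_{0\le u\le1}R_k(u),\qquad R_k(u)=\int_u^1(1-s)\chi_k''\,\mathrm ds-\int_{\chi_k'(u)}^\infty A\,\mathrm dt.$$

Here we used $\min R_k\le R_k(1)\le0$.

As $k\to\infty$, $T\to\infty$ and the continuous functions $R_k(u)$ increase to the integral (21) with $t_0=\chi'(u)$. This limit is continuous on $[0,1]$, non-negative, and zero at $u=1$. By Dini's theorem the convergence is uniform, so $\min R_k\to0$. Equations (20) and (23) now give

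$$a\beta\liminf_nW_n+\ln2\ge2a\kappa\beta.$$

Letting $a\to\infty$ yields $\liminf W_n\ge2\kappa$. Together with (4), this proves theorem 1.

## Appendix C

If the three block overlaps of $J$ and $J'$ are $s_1,s_2,s_3$, the covariance for the class (10) is $\Gamma=c(s_1)c(s_2)c(s_3)$. Put $I(s)=\ln2-\eta(s)$.

We use Topsøe's inequality $\eta(s)\le(1-s^2)^{1/\ln4}\ln2$ [20]. With $x=|c(s)|$ one has $1-s^2=\cos^2(\pi x/2)\le(1-x^2)^2$. Since $2/\ln4>4/3$,

$$\frac{\eta(s)}{\ln2}\le(1-x^2)^{4/3}\le(1-x^2)\Big(1-\frac{x^2}3\Big)\le\frac{1-x^3}{1+x^3}.$$

The last step follows from

$$(1-x^2/3)(1+x^3)\le1+\frac{x^2}3\le1+\frac{x^2}{1+x}=\frac{1-x^3}{1-x^2}.$$

Hence $I(s)\ge2\ln2\;x^3/(1+x^3)$. The function $\mathrm e^y/(1+\mathrm e^y)$ is convex for $y\le0$. Applying Jensen's inequality at the points $y_k=3\ln|c(s_k)|$ gives

$$\frac13\sum_kI(s_k)\ge2\ln2\,\frac{|\Gamma|}{1+|\Gamma|}, \tag{24}$$

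the case $\Gamma=0$ being trivial.

Let $Z$ count the $J$ with $G(f_J)\ge\sqrt{2n\ln2}$. Then $\langle Z\rangle$ is of order $n^{-1/2}$. At most $4^n\exp[-\frac n3\sum_kI(s_k)]$ pairs have given overlaps. By the Gaussian tail bound for $G(f_J)+G(f_{J'})$, both members of such a pair are counted with probability at most $\exp[-2n\ln2/(1+\Gamma)]$.

By (24), each triple of overlaps therefore contributes at most 1 to $\langle Z^2\rangle$, so $\langle Z^2\rangle\le(n+1)^3$. It follows that $\mathrm{Prob}[Z>0]\ge\langle Z\rangle^2/\langle Z^2\rangle$ is at least of order $n^{-4}$. Gaussian concentration of the maximum then implies

$$\langle\max G\rangle\ge\sqrt{2n\ln2}-O(\sqrt{\ln n}).$$

The reverse bound $W_n\le\sqrt{2\ln2}$ holds for every class of $2^n$ functions. Theorem 2 now follows from (4).

## Appendix D

### D.1. Sign-symmetric inputs

Expand $f_J(\xi)=\sum_S\hat f_S(\xi)\prod_{i\in S}J_i$. Reversing the $i$th coordinate of $\xi$ changes the sign of $\hat f_S$ exactly when $i\in S$. Under sign symmetry the $\hat f_S$ are therefore orthogonal in $L^2(\mu)$, and the variables $G(\hat f_S)$ are independent.

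Put $w_i=\langle\hat f_{\{i\}}^2\rangle$ and $v=\sum_{|S|\ge2}\langle\hat f_S^2\rangle$. Every linear threshold function satisfies $\sum_{|S|\le1}\hat f_S^2\ge1/2$ [21], so $v\le1/2$. Since $\Lambda'=(1-q)/2$, the function $\Lambda$ is increasing and concave with slope at most $1/2$. Averaging the terms with $|S|\ge2$ inside the logarithm gives

$$\sqrt2\,W_n\le\frac1n\Big\langle\ln\sum_J\mathrm e^{\sqrt{2n}\,G(f_J)}\Big\rangle\le\frac1n\sum_i\Lambda(2nw_i)+v\le\Lambda(2-2v)+v\le\Lambda(1)+\frac12.$$

As $\Lambda(1)=1.0677\ldots$, we get $W_n<1.11$, and (13) follows from (4).

### D.2. A property of all input distributions

We prove the following statement.

*There is a universal $w>0$ with this property. For every $\tau>0$ there is a $\tau'>0$ such that, for all large $n$ and every $\mu$, one can choose at most $\mathrm e^{\tau n}$ subspaces of $L^2(\mu)$, each of dimension at most $n+1$, so that for all but a fraction $\mathrm e^{-\tau'n}$ of the $J$, the projection of $f_J$ on one of these subspaces has squared norm at least $w$.*

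Below, $c_0,c_1,\ldots$ are positive universal constants. We use the Hanson–Wright inequality [22]: for $J$ uniform on the cube and a symmetric matrix $Q$,

$$\mathrm{Prob}\big[|J\cdot QJ-\mathrm{tr}\,Q|>t\big]\le2\exp\big[-c_0\min(t^2/\mathrm{tr}\,Q^2,\ t/\|Q\|)\big]. \tag{25}$$

Let $N$ be a small multiple of $n$, to be fixed at the end.

*Choice of a scale.* Given vectors $\xi_1,\ldots,\xi_N$, let $\sigma_i$ be the distance from $\xi_i$ to the span of the others. Call the index $i$ good for $J$ if $|J\cdot\xi_i|\ge\sigma_i/4$.

Suppose that a given set of $k$ indices contains no good one. The corresponding $\sigma_i$ are then positive, and we let $K$ be the matrix with the $k$ rows $\xi_i/\sigma_i$. The diagonal entries of $(KK^{\rm T})^{-1}$ are the inverse squared distances from each row to the span of the other rows [23]. They are at most 1, so at least $k/2$ eigenvalues of $KK^{\rm T}$ are at least $1/2$.

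It follows that $|KJ|^2\ge|\Pi J|^2/2$ for an orthogonal projection $\Pi$ that has rank at least $k/2$ and does not depend on $J$. Since $|KJ|^2<k/16$, we get $|\Pi J|^2<\frac14\mathrm{tr}\,\Pi$. By (25), this happens for a fraction at most $2\mathrm e^{-c_1k}$ of the $J$.

Sum over all sets of $N-\lfloor\gamma N\rfloor$ indices, where $\gamma>0$ is a small enough universal constant. For large $N$, the fraction of $J$ with fewer than $\gamma N$ good indices is then at most $\mathrm e^{-c_2N}$.

Now draw the $\xi_i$ independently from $\mu$. By Markov's inequality, all but a fraction $2\mathrm e^{-c_2N}$ of the $J$ have at least $\gamma N$ good indices with probability at least $1/2$. Discard the other $J$. For those that remain, exchangeability shows that the last index is good with probability at least $\gamma/2$. So with probability at least $\gamma/4$, the space $V=\mathrm{span}(\xi_1,\ldots,\xi_{N-1})$ satisfies

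$$\mu\{\xi:\ |J\cdot\xi|\ge\sigma(\xi)/4\}\ge\gamma/4,\qquad\sigma(\xi)=\mathrm{dist}(\xi,V). \tag{26}$$

Take $\lceil4n/\gamma\rceil$ independent copies of $V$. The probability that all of them fail for a given $J$ is at most $\mathrm e^{-n}<2^{-n}$. We can therefore fix a list of $O(n)$ spaces $V$ such that every remaining $J$ satisfies (26) for one of them.

*Separation of a linear part.* Fix $V$ in the list. Let $u(\xi)$ be the component of $\xi$ orthogonal to $V$, divided by $\sigma(\xi)$, with $u=0$ on $V$. The matrix $\langle uu^{\rm T}\rangle$ has trace at most 1. Let $U$ be the span of $V$ and of the $N$ leading eigenvectors of this matrix. Write $J=J^\parallel+J^\perp$ with respect to $U$, and define

$$\theta_J(\xi)=J^\parallel\cdot\xi/\sigma(\xi),\qquad\ell_J(\xi)=J^\perp\cdot u(\xi).$$

For $\xi\in V$, set $\theta_J=\pm\infty$ with the sign of $f_J(\xi)$. Then $f_J=\mathrm{sgn}(\theta_J+\ell_J)$ everywhere, and (26) says that $|\theta_J+\ell_J|\ge1/4$ with probability at least $\gamma/4$.

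One has $\langle\ell_J^2\rangle=J\cdot QJ$ for a positive semidefinite $Q$ with $\mathrm{tr}\,Q\le1$ and $\|Q\|\le1/N$. By (25), $\langle\ell_J^2\rangle\le2$ except for a fraction $2\mathrm e^{-c_0N}$ of the $J$. Discard these exceptions as well, for every $V$ in the list.

Let $\tilde\theta_J$ be $\theta_J$ clipped to $[-h,h]$, where $h=1+16/\gamma$. Checking the cases $|\theta_J|\le h$ and $|\theta_J|>h$ gives, pointwise,

$$f_J(\tilde\theta_J+\ell_J)\ge\min\big(|\theta_J+\ell_J|,\ h-|\ell_J|\big)\ge\min\big(|\theta_J+\ell_J|,\ 1\big)-\frac{\ell_J^2}{4(h-1)}.$$

Whenever (26) holds, it follows that

$$\langle f_J(\tilde\theta_J+\ell_J)\rangle\ge\frac\gamma{16}-\frac\gamma{32}=\frac\gamma{32}. \tag{27}$$

*Counting the subspaces.* For $|t|<h$, the condition $\tilde\theta_J(\xi)\ge t$ is equivalent to $J^\parallel\cdot\xi-t\sigma(\xi)\ge0$. These sets of pairs $(\xi,t)$ are half-spaces in at most $2N$ features, so their VC dimension is at most $2N$.

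By Haussler's theorem [24], a class of VC dimension $d$ has, under any probability measure, an $L^1$ cover of radius $\varepsilon$ by at most $\mathrm e(d+1)(2\mathrm e/\varepsilon)^d$ of its members. Apply this to the product of $\mu$ and the uniform law on $(-h,h)$. We obtain at most $\mathrm e^{c_3N}$ functions $\varphi$, bounded by $h$, such that every $\tilde\theta_J$ is within $\gamma/64$ of one of them in $L^1(\mu)$.

For that $\varphi$, (27) gives $\langle f_J(\varphi+\ell_J)\rangle\ge\gamma/64$. The function $\varphi+\ell_J$ has $L^2$ norm at most $h+2$ and lies in the span of $\varphi$ and the $n$ coordinates of $u$. The projection of $f_J$ on this span thus has squared norm at least

$$w=\Big(\frac{\gamma}{64(h+2)}\Big)^2.$$

There are $O(n)\,\mathrm e^{c_3N}$ such spans, and the discarded fraction of the $J$ is $O(n)\,\mathrm e^{-c_4N}$. The choice $N=\lceil n\min(\tau/(2c_3),1/4)\rceil$ proves the statement.

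### D.3. Proof of (12)

Embed $L^2(\mu)$ in an infinite-dimensional Hilbert space and extend $G$ to it. Enlarge each of the chosen subspaces $E$ to dimension exactly $n+1$. Let $g_E$ be the standard Gaussian vector that represents $G$ on $E$.

By Gaussian concentration of the norm, there is a universal $c_5>0$ such that, for large $n$ and all $y\in E$ with $|y|^2\ge wn$,

$$\mathrm{Prob}\big[|g_E|^2>(1+\tfrac w2)n\big]\le\mathrm e^{-c_5n},\qquad\mathrm{Prob}\big[|g_E+y|^2\le(1+\tfrac w2)n\big]\le\mathrm e^{-c_5n}. \tag{28}$$

Apply section D.2 with $\tau=c_5/2$, and let $a\ge1$. Suppose that the projection of $f_J$ on $E$ has squared norm at least $w$. Weighting the law of $G$ by $\exp[a\sqrt n\,G(f_J)-a^2n/2]$ shifts $g_E$ by $a\sqrt n$ times this projection. The second bound in (28) then gives

$$\mathrm{Prob}\big[G(f_J)\ge a\sqrt n,\ |g_E|^2\le(1+\tfrac w2)n\big]\le\mathrm e^{-a^2n/2-c_5n}.$$

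Use the first bound in (28) for every $E$, and the ordinary Gaussian tail bound for the discarded $J$. This yields

$$\mathrm{Prob}\big[\max_JG(f_J)\ge a\sqrt n\big]\le\mathrm e^{-c_5n/2}+2^n\mathrm e^{-a^2n/2}\big(\mathrm e^{-c_5n}+\mathrm e^{-\tau'n}\big).$$

The right-hand side tends to zero for some universal $a$ with $1\le a<\sqrt{2\ln2}$. The maximum has variance at most 1, so $\limsup W_n\le a$ for any sequence of input distributions. By (4), inequality (12) holds for all $\alpha\ge\alpha_0$, with universal $\alpha_0$ and $\delta$.

For $\alpha<\alpha_0$, we use the fact that the relative entropy of two Bernoulli laws whose means differ by $\epsilon$ is at least $2\epsilon^2+\frac49\epsilon^4$ [25]. The Chernoff bound then gives

$$\mathrm{Prob}[D>\epsilon]\le2^{n+1}\exp\big[-2m\epsilon^2(1+\tfrac29\epsilon^2)\big].$$

Take $\epsilon=(1-\delta)\kappa_0/\sqrt\alpha$ with $\delta\le1/2$. The right-hand side tends to zero provided that $(1-\delta)^2[1+\kappa_0^2/(18\alpha_0)]>1$. This holds after decreasing $\delta$ if necessary, and theorem 3 is proved.

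## References

[1] Parrondo J M R and Van den Broeck C 1993 *J. Phys. A: Math. Gen.* **26** 2211

[2] Catoni O 2004 Improved Vapnik Cervonenkis bounds, arXiv:math/0410280

[3] Leboeuf J-S, LeBlanc F and Marchand M 2021 Improving generalization bounds for VC classes using the hypergeometric tail inversion, arXiv:2111.00062

[4] Engel A and Van den Broeck C 1993 *Phys. Rev. Lett.* **71** 1772

[5] Engel A and Fink W 1993 *J. Phys. A: Math. Gen.* **26** 6893

[6] Krauth W and Mézard M 1989 *J. Physique* **50** 3057

[7] Ding J and Sun N 2019 Capacity lower bound for the Ising perceptron *Proc. 51st ACM Symp. on Theory of Computing*

[8] Huang B 2024 Capacity threshold for the Ising perceptron, arXiv:2404.18902

[9] Shmalo Y 2026 The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions, arXiv:2607.11010

[10] OpenAI 2026 The free energy of the Ising random perceptron *Preprint* github.com/openai/math

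[11] Dembo A, Montanari A and Sen S 2017 *Ann. Probab.* **45** 1190

[12] Barkai E and Kanter I 1991 *Europhys. Lett.* **14** 107

[13] Mimura K and Okada M 2006 *Phys. Rev.* E **74** 026108

[14] Chatterjee S 2005 A simple invariance theorem, arXiv:math/0508213

[15] Chatterjee S 2005 An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424

[16] Talagrand M 2006 *Ann. Math.* **163** 221

[17] Panchenko D 2014 *Ann. Probab.* **42** 946

[18] Auffinger A and Chen W-K 2015 *Commun. Math. Phys.* **335** 1429

[19] Mourrat J-C 2023 Un-inverting the Parisi formula, arXiv:2308.10715

[20] Topsøe F 2001 *J. Inequal. Pure Appl. Math.* **2** article 25

[21] Gotsman C and Linial N 1994 *Combinatorica* **14** 35

[22] Rudelson M and Vershynin R 2013 *Electron. Commun. Probab.* **18** no 82

[23] Tao T and Vu V 2010 *Ann. Probab.* **38** 2023

[24] Haussler D 1995 *J. Comb. Th.* A **69** 217

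[25] Kullback S 1967 *IEEE Trans. Inf. Theory* **13** 126; correction 1970 **16** 652
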